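# The round complexity of bounding contribution for histogram estimation under user-level privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider histogram estimation under user-level differential privacy when users hold arbitrary and unequal amounts of data. The usual recipe, especially in federated analytics, is to bound each user's contribution, sum, and add Gaussian noise. Known guarantees compare this recipe with itself at the best clipping threshold. We determine how close it can come to the best private mechanism of any kind, even one that knows the dataset up to deletion of samples.

The answer depends on the number of rounds. If each item is held by at most $\Delta$ users, the optimal approximation factor in $\ell_1$ error for any fixed number $r$ of rounds is $(\varepsilon\Delta)^{1/(3r+1)}$, up to logarithmic factors. In terms of the number of users $n$, the factor is $n^{\Theta(1/r)}$, and $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient to make it polylogarithmic. The algorithm makes no distribution assumptions and extends to unbounded domains. The lower bounds allow arbitrary encodings in any dimension, reuse of users across rounds, and arbitrary debiasing.

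## 1 Introduction

User-level differential privacy (DP) hides everything that one person adds to a dataset. Since one person may add a great deal, private histograms are usually computed by clipping each user's histogram and adding noise to the sum. A low threshold causes bias and a high one requires much noise. Amin et al. [1] located the best threshold for a single count. Liu, Suresh, Zhu, Kairouz and Gruteser [2] treated histograms. Up to additive terms, they match the best threshold in hindsight within a factor of two on bounded domains and within a logarithmic factor on unbounded domains. They also showed that post-processing can remove some of the bias for a single Poisson count.

As Liu et al. point out, these guarantees hold only within their family of clipping algorithms, and the restriction matters. Take constant privacy parameters and $n=Q^4$ users. Each user holds the same $Q^2$ common items and one rare item, and each rare item is held by $Q$ users. Every threshold has $\ell_1$ error $\Omega(n)$. Adding noise of scale $Q$ to the common items and of scale $1$ to the rare ones has error $O(n/Q)$.

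Here a second round repairs the loss, since users can first report the common items and then spend their budget on what remains. But rounds are expensive in federated systems. One might hope that a better encoding, a debiasing step, or a fixed small number of rounds always suffices. This leads to the question we study:

> *How many rounds of bounding contributions and adding noise are needed to compete with every private mechanism on every dataset?*

We prove matching bounds. For every $r$, we give an $r$-round algorithm whose approximation factor is $\widetilde O((1+\varepsilon\Delta)^{1/(3r+1)})$, where $\Delta\le n$ is the largest number of users holding one item. It does not need to know $\Delta$. Our main result is that no $r$-round protocol with Gaussian noise has a better exponent, whatever the users send and however the server decodes. Thus the exponent is $1/4$ for one round, $1/7$ for two, and $1/10$ for three. A second lower bound, uniform in $r$, shows that polylogarithmic approximation takes $\Theta(\log n/\log\log n)$ rounds.

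Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the algorithm for bounded and unbounded domains. Section 6 states the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Related work

Besides [1, 2], private selection of one clipping radius is studied by Huang et al. [3] and by Joseph and Kulesza [4]. Aumüller et al. [5] adapt the noise to each coordinate under a concentration assumption. Dick et al. [6] define instance optimality through subsets of the data and achieve it in one dimension. Our benchmark is a variant of theirs that allows any samples to be deleted, rather than about $1/\varepsilon$ points. Dick, Joseph and Raman [7] give utility guarantees for private domain discovery. To our knowledge, no trade-off between rounds and approximation was known for user-level histograms.

The outline of our algorithm is not new. Kamath et al. [8] remove heavy coordinates at decreasing thresholds to learn product distributions. DP-SIPS [9] repeatedly releases and removes heavy items to select partitions. What is new in the upper bound is the threshold schedule and the guarantee on every dataset, which uses the fingerprinting method [10, 11].

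Asi et al. [12] prove lower bounds for private selection from Gaussian aggregates by simulating them with local protocols. Some restriction on the model is necessary, since two rounds of shuffling with an honest majority can compute any functionality [13].

Our hard instances borrow the idea of layers with growing degrees from the locality lower bound of Kuhn, Moscibroda and Wattenhofer [14]. Hiding structure by matching low-order marginals is familiar from planted constraint satisfaction [15]. Our user-by-user hybrids follow Cheu and Ullman [16], and we divide the noise into shares so that they apply when the same users take part in every round.

## 3 Problem formulation

User $i\in[n]$ holds $N_i\in\mathbb Z_{\ge0}^d$ with $\|N_i\|_1\le C_m$. The public bound $C_m$ may be very loose, as it enters only through logarithms. For $D=(N_1,\dots,N_n)$ we estimate $\overline N(D)=\sum_iN_i$ in expected $\ell_1$ error. Let
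$$\Delta(D)=\max_j|\{i:N_{ij}>0\}|.$$

Two datasets are neighbors if they differ in one user's histogram. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors and all events $S$. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\frac1{100n},\qquad \mu=\frac{\varepsilon}{4\sqrt{\log(1/\delta)}}.$$

**Definition 3.1 (Protocol).** In round $t$ of an *$r$-round protocol*, user $i$ computes a vector $\phi_{t,i}$ from her histogram, her private coins, the public coins, and $Y_1,\dots,Y_{t-1}$. The vectors may have any common finite dimension. They must always obey the budget $\sum_t\|\phi_{t,i}\|_2^2\le\mu^2$. The round reveals
$$Y_t=\sum_i\phi_{t,i}+Z_t,\qquad Z_t\sim\mathcal N(0,I).$$
The transcript $Y$ consists of the public coins and $Y_1,\dots,Y_r$. The estimate $\widehat N$ is any function of $Y$.

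After rescaling, this covers Gaussian mechanisms with clipping, subsampling, per-item bounds or sketching, followed by any debiasing step. The next lemma is standard [17, 18].

**Lemma 3.2.** *The transcript of every protocol is $(\varepsilon,\delta/10)$-DP.*

*Proof.* Fix all coins. Along any transcript, the sums for two neighbors have total squared distance at most $4\mu^2$. By the Gaussian exponential martingale, the privacy loss $X$ satisfies $\mathbb Ee^{aX}\le e^{2\mu^2a(a+1)}$ for $a>0$. Hence $\Pr[X>\varepsilon]\le e^{-(\varepsilon-2\mu^2)^2/(8\mu^2)}\le\delta^{3/2}\le\delta/10$. ∎

**Definition 3.3 (Benchmark).** Write $D'\le D$ if $N'_{ij}\le N_{ij}$ for all $i,j$. Define
$$\mathrm{OPT}(D)=\inf_{\mathcal M}\ \max_{D'\le D}\ \mathbb E\|\mathcal M(D')-\overline N(D')\|_1,$$
where the infimum is over all $(\varepsilon,\delta)$-DP mechanisms. The *approximation factor* of a protocol on a nonzero dataset $D$ is its expected error divided by $\mathrm{OPT}(D)$.

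The benchmark mechanism is centralized and may be designed for $D$. Any error guarantee of a private mechanism that does not increase when samples are deleted is at least $\mathrm{OPT}$. The bias-plus-noise bound for Gaussian clipping in [2] is such a guarantee, and it is tight within a factor of two. So $\mathrm{OPT}(D)$ is at most twice the error of the best threshold in hindsight.

## 4 Bounding contribution in $r$ rounds over bounded domains

Let $\mathcal L=\log(rndC_m/(\varepsilon\delta))$. With $C$ a sufficiently large absolute constant, set
$$K=\lceil\log_2C_m\rceil+1,\qquad \sigma=\sqrt{rK}/\mu,\qquad L=C\sqrt{\mathcal L},\qquad \nu_k=2L\sigma\sqrt k.$$
The algorithm splits each histogram into sets by binary expansion and scales each set according to its current size.

**Algorithm 1: Histogram estimation in $r$ rounds**

For $0\le b<K$, user $i$ forms $S_{i,b}=\{j:\text{bit $b$ of }N_{ij}\text{ is }1\}$. Start with $\widehat N=0$. In each round $t=1,\dots,r$:

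1. The *class* of a nonempty set is the least power of two $k$ that is at least its size. For each cell $(b,k,j)$, let $c(b,k,j)$ count the sets $S_{i,b}$ of class $k$ that contain $j$. The server receives $\hat c(b,k,j)=c(b,k,j)+\mathcal N(0,\sigma^2k)$.
2. If $t=1$, let $\Delta_0$ be the maximum of $1/\mu$ and all values $\hat c(b,k,j)$ that are at least $\nu_k$. Put $\rho=(\mu\Delta_0)^{1/(3r+1)}$ and $\Delta_l=\Delta_0\rho^{-3l}$ for $l\le r$.
3. *Release* every cell with $\hat c(b,k,j)\ge\max\{\Delta_t,\nu_k\}$: add $2^b\hat c(b,k,j)$ to $\widehat N_j$ and remove $j$ from the sets counted in that cell.
4. Empty every set whose class $k$ in step 1 satisfies $\nu_k>\Delta_t$.

To implement step 1, a user sends $1/(\sigma\sqrt k)$ in each cell that counts her. Her total squared norm is at most $rK/\sigma^2=\mu^2$, so Algorithm 1 is an $r$-round protocol.

**Theorem 4.1.** *For every nonzero dataset $D$, Algorithm 1 satisfies*
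$$\mathbb E\|\widehat N-\overline N(D)\|_1\le O(r^{3/2}\mathcal L^4)\,\bigl(1+\mu\Delta(D)\bigr)^{1/(3r+1)}\,\mathrm{OPT}(D).$$

The proof needs one lower bound on the benchmark, proved in Appendix A.

**Lemma 4.2.** *Let $A\in\{0,1\}^{n\times d}$ have $M\ge1$ ones, at most $u$ nonzero rows, and at most $h$ ones per column. If $wA\le D$ for a positive integer $w$, then*
$$\mathrm{OPT}(D)\ge\frac w{240}\min\left\{M,\ \frac{M^{3/2}}{\varepsilon h\sqrt u}\right\}.$$

*Proof of Theorem 4.1.* Suppose first that $|\hat c-c|\le\nu_k/2$ for all cells in all rounds. Then $\Delta_0\le\max\{1/\mu,2\Delta(D)\}$.

Fix a bit $b$, a round $t$ and a class $k$. Put $\Phi=240\,\mathrm{OPT}(D)/2^b$ and $T=\max\{\Delta_t,\nu_k\}$. We claim that every count in this class is at most $h=2K\rho^3T$. In round 1, counts are at most $\frac32\max\{\Delta_0,\nu_k\}$. In a later round, each of the $K$ previous classes passes on at most $\frac32\Delta_{t-1}$ copies of an item. The claim follows because $\Delta_{t-1}\le\rho^3T$.

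Let the class contain $u$ sets of total size $M\ge uk/2$. Trim every item to at most $\lfloor2T\rfloor$ copies, and let $M'$ be the remaining total. We show that
$$M'\le\Phi\left(1+3K^{1/3}\varepsilon\rho T/\sqrt k\right).\tag{1}$$
This is clear if $M\le\Phi$. Otherwise Lemma 4.2, applied to the whole class, gives $\Phi\ge u(k/2)^{3/2}/(\varepsilon h)$. Hence $u\le6\Phi\varepsilon K\rho^3T/k^{3/2}$. Applied to the trimmed class, the lemma gives $M'\le\Phi+(4\Phi^2\varepsilon^2T^2u)^{1/3}$. Substituting the bound on $u$ proves (1).

A released cell has error at most $\nu_k/2$ and trimmed count at least $T/2$. Cells are discarded in step 4 only if $T=\nu_k$. Their counts are then at most $3T/2$ and are unaffected by trimming. The error caused by this class is therefore at most
$$2^b\frac{\nu_k}{T}M'\le240\left(1+6K^{1/3}\varepsilon\rho L\sigma\right)\mathrm{OPT}(D).$$

After round $r$, each item lies in at most $2K\Delta_r=2K\rho/\mu$ of the remaining sets for bit $b$. There are no more nonempty sets than elements, so Lemma 4.2 bounds their total size by $2K\varepsilon\rho\Phi/\mu$. Summing over bits, rounds and classes gives error
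$$O\left(r^{3/2}K^{17/6}L\sqrt{\log(1/\delta)}\right)\rho\,\mathrm{OPT}(D),$$
which is within the stated bound.

It remains to treat large noise. The error is always at most $nC_m$ plus the sum of $2^b|\hat c-c|$ over all $rK^2d$ cells, and this has second moment $e^{O(\mathcal L)}$. Our supposition fails with probability at most $2rK^2de^{-L^2/2}$. By Cauchy–Schwarz, failure contributes at most $1$ to the expected error. Finally, $\mathrm{OPT}(D)\ge1/240$ by Lemma 4.2. ∎

## 5 Bounding contribution over unbounded domains

On an unbounded domain, let the aggregator perturb only the nonzero cells and reveal only those with $\hat c\ge\nu_k$. Algorithm 1 uses no other cells. Replace $d$ by $(n+1)C_m$ in $\mathcal L$.

**Corollary 5.1.** *This version is $(\varepsilon,\delta)$-DP and satisfies the bound of Theorem 4.1, with no dependence on the domain size.*

*Proof.* The error analysis is unchanged. For privacy, two neighbors together use at most $(n+1)C_m$ items. Couple the algorithm with Algorithm 1 run on these items. The runs differ only if a zero cell reaches $\nu_k$, which has probability at most $\delta/5$. By Lemma 3.2, the additive privacy parameter is at most $\delta/10+(1+e)\delta/5\le\delta$. ∎

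## 6 Limits of bias reduction and interaction

**Theorem 6.1.** *There are absolute constants $c,Q_0>0$, and constants $c_r,\kappa_r>0$ depending only on $r$, such that every $r$-round protocol has the following properties.*

*(a) Let $Q\ge\max\{r,Q_0\}$ be a multiple of $100$. If $\mu n$, $d$ and $C_m$ are at least $Q^{300r}$, the approximation factor on some dataset is at least $cQ/r^{3/2}$.*

*(b) If $\mu\Delta\ge\kappa_r$ and $n,d,C_m\ge\Delta^{\kappa_r}$, the approximation factor on some dataset with $\Delta(D)\le\Delta$ is at least $c_r(\mu\Delta)^{1/(3r+1)}$.*

Part (b) matches the exponent of Theorem 4.1 for every $r$. In particular, one round of Gaussian clipping loses a factor $\Omega((\mu\Delta)^{1/4})$ under any debiasing. Part (a) determines the round complexity.

**Corollary 6.2.** *Let $\varepsilon$ be constant and let $d,C_m,1/\delta=n^{\Theta(1)}$. There is $c'>0$ such that for $r\le c'\log n/\log\log n$, the best worst-case approximation factor of an $r$-round protocol is $n^{\Theta(1/r)}$. A polylogarithmic factor requires, and is attained with, $\Theta(\log n/\log\log n)$ rounds.*

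*Proof.* For the first claim, combine Theorem 4.1 and $\Delta(D)\le n$ with Theorem 6.1(a) at $Q=n^{\Theta(1/r)}\ge r^2$. Taking $r=\lceil\log n/\log\log n\rceil$ in Theorem 4.1 gives the factor $O(\log^6n)$. Taking $Q=\Theta(\log^{a+2}n)$ in Theorem 6.1(a) shows that the factor $\log^an$ needs $\Omega_a(\log n/\log\log n)$ rounds. ∎

The proof of Theorem 6.1 is in Appendix B. It starts from the example of the introduction, with a large pool $P_0$ of rare items and a smaller pool $P_1$ of common items. Unless the pools have been told apart before the last round, a user cannot favor her one rare item over her $Q^2$ common ones.

We then add users whose items lie mostly in a new small pool $P_2$, and whose few other items cancel the visible differences between $P_0$ and $P_1$. A further pool $P_3$ hides $P_2$, and so on. The benchmark pays little for these layers, while a protocol can uncover only one per round.

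Cancelling differences in item frequencies multiplies $\Delta$ by $O(Q^3)$ per layer and gives the exact exponent. However, our bound on the remaining leakage grows from round to round, so the pools must be large. Cancelling differences in pair frequencies as well costs $O(Q^6)$ per layer. It stops this growth and gives part (a).

## 7 Conclusion

Bounding contributions and adding Gaussian noise can compete with all private mechanisms within polylogarithmic factors, but it needs $\Theta(\log n/\log\log n)$ rounds to do so. With a fixed number $r$ of rounds, the loss is $(\varepsilon\Delta)^{1/(3r+1)}$ up to logarithmic factors. The results are asymptotic, and we have not optimized constants or logarithms. The exact exponent as a function of $n$, rather than $\Delta$, remains open, as does the trade-off for Laplace noise.

## A Proof of Lemma 4.2

By scaling, take $w=1$. Put $a=\sqrt{M/u}$ and fix a private mechanism. We bound its average error on a random dataset below $A$.

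**Case $a\le20\varepsilon$.** There are at least $M/h$ nonzero columns. Select a single one in each, keep it independently with probability $1/2$, and delete everything else. The two datasets that differ only in column $j$ are neighbors. So the probabilities of rounding $\widehat N_j$ to the wrong bit on these two datasets sum to at least $e^{-\varepsilon}(1-\delta)\ge1/3$. The expected error is at least $1/12$ per column, and in total at least $M/(12h)\ge Ma/(240\varepsilon h)$.

**Case $a>20\varepsilon$.** Retain each row independently with probability $\pi=\min\{1,a/(20\varepsilon h)\}$. Note that $\pi h\ge1$. Condition on the retained rows, and let $c_j$ be their column sums. Draw independent uniform $p_j\in[0,1]$. Replace each retained one in column $j$ by an independent $X_{ij}\sim\mathrm{Bernoulli}(p_j)$. Let $S_j$ be the resulting column sum and $f_j$ the estimate clipped to $[0,c_j]$.

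The variable $S_j$ is uniform on $\{0,\dots,c_j\}$, and $\mathbb E[p_j\mid X]=(S_j+1)/(c_j+2)$. Hence
$$\mathbb E\left[(f_j-\tfrac{c_j}2)(S_j-c_jp_j)\right]=\frac{\mathbb E[(f_j-\frac{c_j}2)(2S_j-c_j)]}{c_j+2}\ge\frac{c_j}6-\mathbb E|f_j-S_j|.\tag{2}$$
Let $A_i$ be the support of row $i$. The left side of (2), summed over $j$, equals the sum of $\mathbb EW_i$ over retained rows, where
$$W_i=\sum_{j\in A_i}(f_j-\tfrac{c_j}2)(X_{ij}-p_j).$$
Define $W_i'$ in the same way, but compute $f$ with row $i$ set to zero. Then $W_i'$ has mean zero and variance at most $\sum_{j\in A_i}c_j^2/16$. Both variables are bounded in absolute value by $n|A_i|/2$. Applying privacy to their positive and negative parts gives
$$\mathbb EW_i\le\sinh(\varepsilon)\,\mathbb E|W_i'|+\delta n|A_i|\le0.3\,\varepsilon\Bigl(\sum_{j\in A_i}c_j^2\Bigr)^{1/2}+\frac{|A_i|}{100}.$$

Now average over the retained rows. Given that row $i$ is retained, $\mathbb Ec_j^2\le(1+\pi h)^2+\pi h\le5\pi^2h^2$. Also $\sum_i\sqrt{|A_i|}\le\sqrt{uM}=M/a$. The expected sum of the $W_i$ is therefore at most $\pi M(\varepsilon\pi h/a+0.01)\le0.06\,\pi M$. By (2), the expected error is at least
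$$\pi M\left(\tfrac16-0.06\right)\ge\frac1{200}\min\left\{M,\frac{Ma}{\varepsilon h}\right\}.\qquad∎$$

## B Proof of Theorem 6.1

### B.1 The hard distribution

Take $q=2$ for part (a) and $q=1$ for part (b). Let $Q\ge r$ be a large multiple of $100$. Here "large" means above an absolute constant if $q=2$, and above a constant depending on $r$ if $q=1$. Set
$$s=Q^2,\qquad\alpha=Q/100,\qquad R=4(12Q^3)^q,\qquad H=\alpha Q^3(1+R)^{r-1}.$$
Then $Q^{3r}\le H\le Q^{7r}$. If $q=1$, also $2H\le(4Q)^{3r+1}$. Let $m=H^{40}$ if $q=2$ and $m=H^{10\cdot2^r}$ if $q=1$. Put $m_0=Qm$.

Take disjoint pools of *positions*: $P_0=\{1,\dots,m_0\}$, and $P_1,\dots,P_r$ of size $m$. Let $U_k=P_0\cup\dots\cup P_k$. For $k\ge1$, let $x_k$ be the uniform distribution on $P_k$. On $P_0$ define two distributions,
$$x_0(j)=\frac{2j-1}{m_0^2},\qquad x_{-1}(j)=\frac2{m_0}-x_0(j).$$
The uniform distribution on $U_k$ is
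$$u_k=\frac{\frac Q2(x_{-1}+x_0)+x_1+\dots+x_k}{Q+k}.$$
All these distributions have atoms at most $1/m$.

We also treat the $x_a$ as commuting variables and $u_k$ as a linear form in them. A monomial represents the law of the multiset formed by one independent draw from each factor. A polynomial then represents a signed measure. We write $\langle f,G\rangle$ for the integral of $f$ against $G$, and $e_j$ for the point mass at $j$.

We use three algebraic notions.

- $A_k$ substitutes $u_k$ for every $x_a$ with $a\le k$. By convention, $A_0$ is the identity.
- $I_k$ is the ideal generated by the differences $x_a-x_b$ with $a,b\le k$.
- $T_k$ writes each $x_a$ with $a<k$ as $x_k+(x_a-x_k)$, expands, and drops the terms with more than $q$ differences. Thus $G-T_kG\in I_k^{q+1}$.

Let $\Lambda_1=\alpha m_0\,x_0x_1^{s-1}$. Given $G_k=\Lambda_1+\dots+\Lambda_k$ with coefficient sum $n_k$, define
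$$\Lambda_{k+1}=Rn_k\Bigl(\frac{u_k+x_{k+1}}2\Bigr)^qx_{k+1}^{s-q}-T_{k+1}\bigl(A_{k-1}G_k-A_kG_k\bigr).\tag{3}$$
Finally, let $\Lambda=G_r$.

**Lemma B.1.**

*(i) Each coefficient of $\Lambda_{k+1}$ is at least half the corresponding coefficient of the first term of (3). Also $n_{k+1}=(1+R)n_k$, and $x_{k+1}^{s-q}$ divides $\Lambda_{k+1}$.*

*(ii) $A_k\Lambda_b=\Lambda_b$ for $b\ge k+2$.*

*(iii) $\Lambda-A_{k'}\Lambda\in I_{k+1}^{q+1}$ for $0\le k'\le k<r$.*

*Proof.* (i) The map $T_{k+1}$ sends a monomial of $A_{k-1}G_k$ or $A_kG_k$ to a multiple of $x_{k+1}^{s-q}$ whose absolute coefficients sum to at most $(3s)^q$. By induction $G_k$ has nonnegative coefficients, so each coefficient of the second term of (3) is at most $2(3s)^qn_k$ in absolute value. Every variable up to $x_{k+1}$ has coefficient at least $1/(4Q)$ in $(u_k+x_{k+1})/2$. So the corresponding coefficient of the first term is at least $Rn_k(4Q)^{-q}=4(3s)^qn_k$. Setting all variables to $1$ gives $n_{k+1}$.

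(ii) For $b\ge3$, the polynomial $\Lambda_b$ depends only on $u_{b-2}$, $x_{b-1}$ and $x_b$. These are fixed by $A_k$.

(iii) We show by induction that $G_{k+1}-A_kG_{k+1}\in I_{k+1}^{q+1}$. The case $k=0$ is trivial. By (3) and the previous case, $G_{k+1}$ is congruent modulo $I_{k+1}^{q+1}$ to $A_kG_k$ plus the first term of (3). This sum is fixed by $A_k$, and $A_k$ maps $I_{k+1}$ into itself, which completes the induction. Now use (ii) and $I_{k'+1}\subseteq I_{k+1}$. ∎

Until Section B.5, take $n=n_r=Hm/s$ and $d=|U_r|$. Choose a uniformly random bijection $\theta:U_r\to[d]$. Each user independently draws a multiset of positions from $\Lambda/n$. She has *type $k$* if it comes from the component $\Lambda_k$. Her histogram is the indicator of the set of labels that $\theta$ gives to her positions. For a function $F$ of histograms, $F\circ\theta$ denotes the induced function of multisets of positions.

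### B.2 Isolating one user

A *normalized $t$-round protocol* is as in Definition 3.1, but with budget $1$ in place of $\mu^2$ and with noise variance $t$. Put $\zeta=H^{-(\log H)/3}$.

Fix such a protocol and a user $i$. Split each noise vector as $Z_l'+Z_l''$, with variances $1$ and $t-1$. Let $\mathbb E^\circ$ refer to the run in which user $i$ always sends zero. Regard the $Z_l'$ as additional public coins. The first $t-1$ rounds of this run then form a normalized $(t-1)$-round protocol, which we call the *reduced protocol*. Let $\Omega$ consist of $\theta$ and the other users' types and positions.

**Lemma B.2.** *There is a function $F$ from histograms to $[1/H,H]$, determined by the reduced transcript, such that for every histogram $x$ and every event $\mathcal E$ determined by $(\Omega,Y)$,*
$$\bigl|\Pr[\mathcal E\mid\Omega,\ N_i=x]-\mathbb E^\circ[F(x)\mathbf 1_{\mathcal E}\mid\Omega]\bigr|\le\zeta,\qquad\mathbb E^\circ[(F(x)-1)^2\mid\Omega]\le2.$$

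*Proof.* Let $\phi_l$ be the message user $i$ would send in round $l$ with input $x$, private coins $\omega$, and the observed past. Define
$$F_0(x)=\mathbb E_\omega\exp\sum_{l\le t}\left(\langle Z_l',\phi_l\rangle-\tfrac12\|\phi_l\|_2^2\right).$$
This depends only on the public coins, the $Z'_l$, and $Y_1,\dots,Y_{t-1}$. Weighting by the exponential shifts the conditional mean of each $Z_l'$ by $\phi_l$, which produces the real run with input $x$. So the first claim holds for $F_0$ with no error.

The budget, the exponential martingale and Jensen's inequality give
$$\mathbb E^\circ[F_0(x)^p\mid\Omega]\le e^{p(p-1)/2}\qquad(p\ge1\text{ or }p\le0).$$
Let $F$ be $F_0$ clamped to $[1/H,H]$. Then $|F-F_0|\le H^{-p}(F_0^{p+1}+F_0^{-p})$ for $p>0$. With $p=\log H-\frac12$, the conditional expectation of this bound is at most $2e^{-(\log H-1/2)^2/2}\le\zeta$. Finally $|F-1|\le|F_0-1|$, and $F_0$ has mean $1$ and variance at most $e-1$. ∎

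### B.3 Each round uncovers one pool

Call a random function $f$ of multisets of $s$ positions *$\gamma$-exchangeable on $U_k$* if, for every transposition $\tau$ of $U_k$, the laws of $f$ and $f\circ\tau$ are within total variation distance $\gamma$.

**Lemma B.3.** *Suppose $f$ takes values in $[0,H]$ and is $\gamma$-exchangeable on $U_k$. For every position $j$ and every monomial $J$ of degree $s-1$,*
$$\mathbb E|\langle f,e_j(J-A_kJ)\rangle|\le sH\sqrt{\gamma+4s/m}.$$

*Proof.* Replace the factors one at a time. This gives at most $s$ terms of the form $S=\langle f,e_j(x_a-u_k)J'\rangle$ with $a\le k$. Such a term is the average of $f(j,y,z)-f(j,y',z)$ over $y\sim x_a$, $y'\sim u_k$ and $z\sim J'$. Thus $S^2$ is the average of a product of two independently drawn differences.

Except with probability $4s/m$, the entries $y,y'$ of the first difference occur nowhere else in the product. In that case exchanging them reverses its sign. The product is bounded by $H^2$, so its expectation over $f$ is at most $H^2\gamma$. Hence $\mathbb ES^2\le H^2(\gamma+4s/m)$. ∎

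**Lemma B.4.** *Run a normalized $(r-1)$-round protocol on the hard distribution. For every transposition $\tau$ of $U_1$, the laws of $(\theta,Y)$ and $(\theta\tau,Y)$ are within total variation distance $H^{-8}$.*

*Proof for $q=1$.* We prove a more general statement by induction on $t\le r-1$. Put $k=r-t$, and allow each user $i$ to apply a fixed permutation $g_i$ of $U_k$ to her positions before they are labeled. Let $\gamma_t$ be the supremum of the distance between $(\theta,Y)$ and $(\theta\tau,Y)$ over normalized $t$-round protocols, choices of the $g_i$, and transpositions $\tau$ of $U_k$. Clearly $\gamma_0=0$.

Since $\theta$ is uniform, $(\theta\tau,Y)$ has the law that $(\theta,Y)$ has when every $g_i$ is replaced by $\tau g_i$. Make this replacement one user at a time. By Lemma B.2, the step for user $i$ costs at most
$$\tfrac1n\,\mathbb E^\circ|\langle f,\tau'\Lambda-\Lambda\rangle|+2\zeta,$$
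where $f=F\circ\theta\circ g_i$ and $\tau'=g_i^{-1}\tau g_i$. Here $\tau'$ exchanges two positions $j,j'\in U_k$. Applying the definition of $\gamma_{t-1}$ to the reduced protocol shows that $f$ is $\gamma_{t-1}$-exchangeable on $U_{k+1}$.

We have $\tau'x_a=x_a+c_a(e_j-e_{j'})$ with $|c_a|\le1/m$. Hence $\tau'\Lambda-\Lambda$ equals
$$(e_j-e_{j'})\sum_ac_a\,\partial_a\Lambda$$
plus a signed measure of $\ell_1$ norm at most $n(2s/m)^2$. Here $\partial_a$ is the derivative in $x_a$.

The transposition fixes $u_k$ and all $x_a$ with $a>k$, so $\sum_ac_a\partial_aA_k\Lambda=0$. By Lemma B.1(iii), $\partial_a(\Lambda-A_k\Lambda)$ lies in $I_{k+1}$, which $A_{k+1}$ sends to zero. Therefore $\sum_ac_aA_{k+1}\partial_a\Lambda=0$, and we may replace $\partial_a\Lambda$ in the last display by $\partial_a\Lambda-A_{k+1}\partial_a\Lambda$.

The coefficients of all the $\partial_a\Lambda$ are nonnegative and sum to $ns=Hm$. Lemma B.3 now gives
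$$\gamma_t\le2sH^2\sqrt{\gamma_{t-1}+4s/m}+4sH^2/m+2n\zeta.$$
For large $Q$ we have $2n\zeta\le1/m$, so $\gamma_t+1/m\le H^4\sqrt{\gamma_{t-1}+1/m}$. By induction, $\gamma_t+1/m\le H^8m^{-1/2^t}$. In particular $\gamma_{r-1}\le H^{-12}$. ∎

The case $q=2$ uses a concentration bound.

**Lemma B.5.** *Let $q=2$ and $0\le k'\le k<r$. Fix a function $F$ with values in $[0,H]$. Fix $\theta$ outside $U_{k+1}$, and assign the remaining labels uniformly at random. Then*
$$\Pr\left[|\langle F\circ\theta,\,A_{k'}\Lambda-A_k\Lambda\rangle|>H^{-10}\right]\le\zeta.$$

*Proof.* Write $u=u_{k+1}$. Substitute $x_a=u+(x_a-u)$ for $a\le k+1$ and expand. By Lemma B.1(iii), the terms with at most two differences cancel. Both polynomials have nonnegative coefficients summing to $n$, so the terms with $l$ differences have total weight at most $2ns^l$.

Let $S$ be the integral of $F\circ\theta$ against one term with $l$ differences. Integrating out the other factors leaves a function of $l$ labels that does not depend on the random assignment. So $S$ is an average, over $l$ independent pairs $(y,y')\sim x_a\otimes u$, of an $l$-fold difference bounded by $2^lH$.

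Let $p=2H$ and $v=pl$. Expand $S^p$ as an average over $v$ independent pairs. If the entries of some pair occur in no other pair, exchanging their labels reverses the sign, so the expectation over $\theta$ is zero. Otherwise at least $v$ of the $2v$ entries take repeated values, and at least $v/2$ entries equal an earlier entry. This has probability at most $2^{2v}(2v/m)^{v/2}$. Consequently
$$\|S\|_{L^p}\le H(128ps/m)^{l/2}.$$
Since $128ps^3\le H^4$, the whole expression has $L^p$ norm at most
$$2nH\sum_{l\ge3}(H^4/m)^{l/2}\le4H^8/\sqrt m\le\tfrac12H^{-10}.$$
Markov's inequality bounds the probability by $2^{-p}\le\zeta$. ∎

*Proof of Lemma B.4 for $q=2$.* Again put $k=r-t$. Allow user $i$ to draw from $A_{k_i}\Lambda/n$, for any fixed $k_i\le k$. Let $\Pr_k$ refer to the run in which every $k_i$ equals $k$. In that run, the law of the histograms depends on $\theta$ only outside $U_k$. Hence the remaining labels are uniformly assigned given the transcript and $\theta$ outside $U_k$.

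We show that for every normalized $t$-round protocol and every event $\mathcal E$ determined by $(\theta,Y)$,
$$\Pr[\mathcal E]\le e^{H^{-9}}\Pr\nolimits_k[\mathcal E]+\eta_t,\qquad\eta_0=0,\quad\eta_t=H^{43}(\eta_{t-1}+\zeta).\tag{4}$$
The case $t=0$ is trivial. For $t\ge1$, change $k_i$ to $k$ one user at a time, and let $F$ be given by Lemma B.2 for the current user $i$. Call the run bad if
$$|\langle F\circ\theta,A_{k_i}\Lambda-A_k\Lambda\rangle|>H^{-10}.$$
This event is determined by $\theta$ and the reduced transcript. By Lemma B.5 it has probability at most $\zeta$ under $\Pr_{k+1}$. By (4) for the reduced protocol, its probability in the current run with user $i$ silent is at most $2\zeta+\eta_{t-1}$.

Since $F\ge1/H$, in a run that is not bad we have
$$\langle F\circ\theta,A_{k_i}\Lambda\rangle\le(1+H^{-9}/n)\,\langle F\circ\theta,A_k\Lambda\rangle.$$
By Lemma B.2, the probabilities of $\mathcal E$ before and after the change satisfy
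$$p_{\rm before}\le(1+H^{-9}/n)\,p_{\rm after}+3\zeta+H(2\zeta+\eta_{t-1}).$$
Composing the $n\le H^{41}$ steps proves (4).

Since $\log H\ge3r\log Q$, for large $Q$ we have $\eta_{r-1}\le H^{43r}\zeta\le H^{-9}$. So after $r-1$ rounds, $(\theta,Y)$ is within distance $3H^{-9}$ of its law under $\Pr_1$. That law is invariant under replacing $\theta$ by $\theta\tau$, and $6H^{-9}\le H^{-8}$. ∎

### B.4 The last round

Run a normalized $r$-round protocol on the hard distribution. For $j\in P_0$, let $X_j$ count the users of type 1 who hold position $j$, and let $V_j$ count the other users who hold it. The true count of $\theta(j)$ is $X_j+V_j$. Define
$$\mathcal E_j=\{\widehat N_{\theta(j)}-V_j\ge\alpha\},\qquad p_j=\Pr[\mathcal E_j].$$
The mean of $X_j$ is $\alpha(2j-1)/m_0$. For an accurate protocol, $p_j$ would therefore rise from nearly $0$ to nearly $1$ as $j$ increases.

**Lemma B.6.** $\sum_{j<m_0}|p_{j+1}-p_j|\le1/5$.

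*Proof.* Let $\tau$ exchange $j$ and $j+1$. Since $\theta$ is uniform, $p_{j+1}$ is the probability of $\mathcal E_j$ when each $\Lambda_k$ is replaced by $\tau\Lambda_k$. By Lemma B.1(ii), only $\Lambda_1$ and $\Lambda_2$ change. We change them in this order. Note that $\tau x_0=x_0+h$, where $h=2(e_j-e_{j+1})/m_0^2$.

*Changing $\Lambda_1$.* Each user's law changes by
$$\frac{2\alpha}{nm_0}(e_j-e_{j+1})x_1^{s-1},$$
supported on type 1. Expand the product law of the users. The terms in which two or more users change have total $\ell_1$ norm at most $(4\alpha/m_0)^2$.

For the term in which only user $i$ changes, apply Lemma B.2 and put $f_i(j)=\langle F\circ\theta,e_jx_1^{s-1}\rangle$. A user of type 1 does not affect $V_j$, so $\mathcal E_j$ is determined by $(\Omega,Y)$. The term therefore changes its probability by at most
$$\frac{2\alpha}{nm_0}\left(\mathbb E^\circ|f_i(j)-f_i(j+1)|+2\zeta\right).\tag{5}$$

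Let $\tilde f_i(j)=\langle F\circ\theta,e_ju_1^{s-1}\rangle$, and let $\bar f_i$ be its average over $U_1$. By Lemma B.4, $F\circ\theta$ is $H^{-8}$-exchangeable on $U_1$. Lemma B.3 gives $\mathbb E^\circ|f_i(j)-\tilde f_i(j)|\le2H^{-2}$.

The function $F\circ\theta$ is symmetric in its $s$ arguments. Under $s$ independent draws from $u_1$, its centered conditional expectations given single arguments are orthogonal. Bessel's inequality gives
$$\frac1{|U_1|}\sum_{j\in U_1}(\tilde f_i(j)-\bar f_i)^2\le\frac1s\langle(F\circ\theta-1)^2,u_1^s\rangle.$$
The right side has expectation at most $2/s$, and $P_0$ is at least half of $U_1$. Hence
$$\frac1{m_0}\sum_{j\in P_0}\mathbb E^\circ|f_i(j)-\bar f_i|\le\frac2Q+\frac2{H^2}.$$
Sum (5) over $i$ and $j$, and add the higher-order terms. For large $Q$, the total effect of changing $\Lambda_1$ is at most
$$\frac{8\alpha}Q+\frac{8\alpha}{H^2}+4\alpha\zeta+\frac{16\alpha^2}{m_0}\le0.1.$$

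*Changing $\Lambda_2$, if $r\ge2$.* This change is hidden by sampling fluctuations. From (3),
$$\tau\Lambda_2-\Lambda_2=-n_1hWx_2^{s-q},$$
where $W=1$ if $q=1$, and $W=(s-1)x_1-(s-2)x_2$ if $q=2$. By Lemma B.1(i), $\Lambda_2\ge\frac12Rn_1\beta^qx_2^{s-q}$, where $\beta=(u_1+x_2)/2$ has atoms at least $1/(4m_0)$ on $U_2$.

Summing over positions, $\sum h^2/\beta\le32/m_0^3$. If $q=2$, also $\sum W^2/\beta\le8Q^5$. Forgetting the order of a tuple cannot increase such sums, by Cauchy–Schwarz. Hence
$$\sum\frac{(\tau\Lambda_2-\Lambda_2)^2}{\Lambda_2}\le\frac{64\alpha(8Q^5)^{q-1}}{Rm_0^2}\le\frac1{100m_0^2}.$$
The left side is $n$ times the $\chi^2$ divergence for one user. It therefore bounds the KL divergence between the joint laws of all users' types and positions. By Pinsker's inequality, the probability of $\mathcal E_j$ changes by at most $0.1/m_0$. Summing over $j$ finishes the proof. ∎

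Take $j$ in the first quarter of $P_0$ and $j'$ in the last quarter. Then $\mathbb EX_j\le\alpha/2$ and $\mathbb EX_{j'}\ge3\alpha/2$. By Chebyshev's inequality, each of these variables is within $\alpha/4$ of its mean except with probability $32/\alpha$. Outside these exceptions, $\mathcal E_j$ forces an error of at least $\alpha/4$ at $\theta(j)$, and the complement of $\mathcal E_{j'}$ forces one at $\theta(j')$. The probabilities of these two errors therefore sum to at least
$$p_j+1-p_{j'}-64/\alpha\ge3/4.$$

The number of users holding any position is binomial with mean at most $ns/m=H$. So $\Pr[\Delta(D)>2H]\le de^{-H/3}\le1/8$. Pairing the first and last quarters gives
$$\mathbb E\left[\|\widehat N-\overline N(D)\|_1\mathbf 1_{\Delta(D)\le2H}\right]\ge\frac{m_0}4\cdot\frac\alpha4\cdot\left(\frac34-\frac28\right)=\frac{Q^2m}{3200}.\tag{6}$$

### B.5 Completing the proof

Return to the original $n$ and $d$, and fix an $r$-round protocol. In part (b), let $Q$ be the largest multiple of $100$ with $(4Q)^{3r+1}\le\mu\Delta$. In both parts $n\ge e^r$, so $\mu\sqrt r\le1$. Put $g=\lfloor1/(\mu\sqrt r)\rfloor$.

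Replace each user of the hard distribution by $g$ identical users. The resulting instance fits within the given parameters. For $q=2$, both $n_r$ and $|U_r|$ are at most $H^{41}\le Q^{300r}$. For $q=1$, both are $Q^{O_r(1)}$. Pad with unused items and with empty users, whose messages can be simulated from public coins.

Add together the messages of each group of $g$ users, and multiply all aggregates by $\sqrt r$. This gives a normalized $r$-round protocol, whose estimate is the original one divided by $g$. By (6), there is a dataset $D$ with $\Delta(D)\le2gH$ on which the original protocol has expected error at least $gQ^2m/3200$.

In every $D'\le D$, each user has at most two items in $\theta(P_0)$ and at most $Q^2$ items among the $rm$ labels of the other pools. Consider the mechanism that ignores users whose histograms are not indicators of this form and sums the rest. It adds Gaussian noise of standard deviation $2/\mu$ on $\theta(P_0)$ and $2Q/\mu$ on the other pools, and outputs zero elsewhere. It is private by Lemma 3.2, so
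$$\mathrm{OPT}(D)\le\frac{2Qm+2Qrm}{\mu}\le\frac{4rQm}\mu.$$

Since $g\mu\ge1/(2\sqrt r)$, the approximation factor on $D$ is at least $Q/(25600\,r^{3/2})$. This proves part (a). In part (b), we also have $\Delta(D)\le2gH\le(4Q)^{3r+1}/\mu\le\Delta$ and $Q=\Omega((\mu\Delta)^{1/(3r+1)})$, which completes the proof. ∎
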